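\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\IGW}{\texttt{LabelIGW}}
\newcommand{\BH}{\texttt{BlockHedge}}

\title{The Price of Attribution in Linear Bandits\\ with Delayed Conversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear bandits with delayed conversions model advertising systems that hear about a sale long after the display, and never hear about a refusal. The known $\tilde O(d\sqrt T)$ regret bound assumes that each conversion names the round that caused it. We suppose instead that it carries one of $B$ labels chosen by the learner. For action sets of bounded size, every known delay distribution and every $B$, we prove that the minimax regret over polynomially long horizons is $\tilde\Theta(\min\{\sqrt{dT/\kappa_B},\,d\sqrt{T/\tau}\})$. Here $\tau$ is the probability that a conversion is reported, and $\kappa_B$ is the probability that it is also credited to the right round under the best labelling. In particular, for geometric delays with mean $\mu$ and at most $\mu/d$ labels, the rate $d\sqrt T$ cannot be improved beyond logarithms even with two actions per round. That rate remains attainable with no attribution at all. The lower bound rests on a negative dependence property of the posterior over attributions.
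\end{abstract}

\section{Introduction}

An advertising system learns from purchases, and a purchase may come hours after the display that prompted it \cite{chapelle}. Vernade et al.~\cite{vernade20} capture this with a linear bandit in which the action set changes every round, only positive rewards are reported, and reports later than $m$ rounds are dropped. If $\tau$ is the probability that a delay is at most $m$, their algorithm has regret $\tilde O((d\sqrt T+md)/\tau)$ in dimension $d$ over $T$ rounds.

Their model assumes that a report can be matched to the action that produced it. Privacy-preserving reporting systems remove this link \cite{applebaum}. Typically the advertiser attaches a short campaign identifier to a display, and a conversion returns only that identifier. With a fixed finite set of arms, losing attribution costs an additive term, because the learner can repeat an arm until the delays wash out \cite{pikeburke}. When every round brings a new customer, no action can be repeated.

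We show that attribution then decides the power of $d$ in the regret. Without delays, $d\sqrt T$ can be improved to $\sqrt{dT}$ when the action sets are small \cite{chu}. We determine how much of this improvement survives for each delay distribution and each length of identifier.

\paragraph{Contributions}
Our main contribution is a lower bound that holds for every delay distribution and every number of labels (Section~\ref{sec:analysis}). It uses two actions per round, and it allows the learner to know the delay distribution, to see all action sets in advance and to choose labels adaptively. It exceeds the regret achievable with full attribution by a factor of up to $\sqrt d$, ignoring logarithms. The proof bounds the Fisher information in ambiguous reports (Section~\ref{sec:fisher}).

Two algorithms show that the bound is tight for action sets of bounded size. The first exploits labels and arrival times (Section~\ref{sec:algorithm}). The second handles arbitrary finite action sets and recovers the leading term of \cite{vernade20} with neither labels nor knowledge of the delay distribution (Section~\ref{sec:anonymous}).

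\section{Learning Setting under Partial Attribution}
\label{sec:setting}

\paragraph{Notation}
Throughout, $d\ge2$, $T\ge3$ and $L=\log T$. We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes a universal constant that may change between occurrences, and $0/0=0$.

\paragraph{Learning setting}
An instance consists of a parameter $\theta\in\R^d$ with $\|\theta\|\le1$ and finite action sets $\cA_1,\dots,\cA_T$, all fixed before play. Every action satisfies $\|a\|\le1$ and $\ip{a,\theta}\in[0,1]$. There is a delay distribution $\cD$ on $\{0,1,\dots\}$, a window $m$ and a number of labels $B\le m+1$. In round $t$:
\begin{enumerate}
\item The learner sees $\cA_t$ and chooses an action $A_t\in\cA_t$ and a label $J_t\in\{1,\dots,B\}$.
\item A Bernoulli reward $X_t$ with mean $\ip{A_t,\theta}$ and an independent delay $D_t\sim\cD$ are drawn. Neither is shown.
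\item For each label $j$, the learner observes the number of reports
\[
Y_{t,j}=\sum_{s\le t}X_s\one\{D_s=t-s\le m,\ J_s=j\}.
\]
\end{enumerate}
The regret is $R_T=\E\sum_{t\le T}\max_{a\in\cA_t}\ip{a-A_t,\theta}$. When $B=1$ the reports are anonymous. When $B=m+1$, cycling through the labels identifies the source of every report. This is the windowed model of \cite{vernade20}, and further labels would add nothing.

\paragraph{The attribution probability}
Let $p_k=\PP(D_1=k)$ for $0\le k\le m$ and $p_k=0$ otherwise. Assume that $\tau=\sum_kp_k>0$. We call a pair $c=(t,j)$ a \emph{cell}. Given the labels, define
\[
P_{sc}=p_{t-s}\one\{J_s=j\},\qquad \lambda_c=\sum_sP_{sc},\qquad Q_c=\sum_sP_{sc}^2.
\]
A conversion from round $s$ is reported in cell $c$ with probability $P_{sc}$. Suppose each report in $c$ is credited to a round drawn from the distribution $(P_{sc}/\lambda_c)_s$. The conversion from round $s$ is then reported and correctly credited with probability
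\[
k_s=\sum_cP_{sc}^2/\lambda_c\le\tau.
\]
For a periodic labelling $J$ of $\mathbb Z$, let $\kappa(J)$ be the average of $k_s$ over a period. Equivalently, it is the average over $t$ of $\sum_jQ_{t,j}/\lambda_{t,j}$. Set
\[
\kappa_B=\sup\{\kappa(J):J\text{ is periodic and uses at most $B$ labels}\}.
\]
Then $\tau/(m+1)\le\sum_kp_k^2/\tau=\kappa_1\le\kappa_B\le\kappa_{m+1}=\tau$.

\begin{theorem}\label{thm:main}
Let $R_T^*$ be the minimax regret over instances with at most $K\ge2$ actions per round, when $\cD$ is known. For every $\cD$, every $B\le m+1$ and every $T\ge((m+1)d/\tau)^4$,
\[
\frac{r_T}{C\sqrt L}\le R_T^*\le C\sqrt K\,L^3\,r_T,
\qquad\text{where}\quad
r_T=\min\left\{\sqrt{\frac{dT}{\kappa_B}},\ d\sqrt{\frac T\tau}\right\}.
\]
\end{theorem}

This follows from Theorems~\ref{thm:igw}, \ref{thm:lower} and \ref{thm:hedge}, as we check at the end of Section~\ref{sec:anonymous}.

\begin{remark}
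The rate $r_T$ is within a factor $\sqrt2$ of $\sqrt{dT/(\kappa_B+\tau/d)}$. In this sense a correctly credited conversion is worth one observation, and any other reported conversion is worth $1/d$ of an observation.
\end{remark}

\section{Fisher Information in Ambiguous Reports}
\label{sec:fisher}

A report reveals roughly the average feature vector of the rounds that could have caused it. We choose features for which every such average is short, whatever the learner does.

\begin{lemma}\label{lem:vectors}
If $T\ge d$, there are unit vectors $x_1,\dots,x_T\in\R^{d-1}$ such that for all $b\in\R^T$,
\[
\Big\|\sum_sb_sx_s\Big\|^2\le C\Big(\|b\|^2+\frac Ld\|b\|_1^2\Big)
\qquad\text{and}\qquad
\Big\|\sum_sb_sx_s\Big\|\le\frac{CT}{\sqrt d}\|b\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian $(d-1)\times T$ matrix and $g$ a standard Gaussian vector in $\R^T$. Chevet's inequality \cite[\S8.7]{vershynin} states that for bounded $S\subset\R^T$,
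\[
\E\sup_{b\in S}\|Gb\|\le C\Big(\sqrt{d-1}\,\sup_{b\in S}\|b\|+\E\sup_{b\in S}\ip{g,b}\Big).
\]
By Jensen's inequality the same holds for the matrix of signs of $G$. Let the $x_s$ be its columns divided by $\sqrt{d-1}$. For $S=\{b:\|b\|^2+L\|b\|_1^2/d\le1\}$ the last expectation is at most $\sqrt{d/L}\sqrt{2\log(2T)}\le2\sqrt d$. For $S=[-1,1]^T$ it is at most $T$, and the radius is $\sqrt T\le T/\sqrt d$. By Markov's inequality, both suprema are at most three times their means with positive probability.
\end{proof}

Fix these vectors. For $v\in\R^{d-1}$ with $\|v\|\le1/4$, consider the instance
\begin{equation}\label{eq:instance}
\cA_t=\big\{(1,x_t)/\sqrt2,\ (1,-x_t)/\sqrt2\big\},\qquad\theta=(1/\sqrt2,\ \sqrt2\,v).
\end{equation}
Here $\|\theta\|\le1$. If the learner picks the sign $\varepsilon_t$, the mean reward is $\mu_t=1/2+\varepsilon_t\ip{x_t,v}\in[1/4,3/4]$. Under a deterministic policy, the array $Y$ of all counts has a law $\PP_v$ that is polynomial in $v$ and whose support does not depend on $v$. Let $\cI(v)=\E_v\|\nabla_v\log\PP_v(Y)\|^2$ be the trace of its Fisher information.

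A round converts at most once, so the posterior over attributions is a distribution over matchings, in which one report affects how all the others are read. We control it with stable polynomials. A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We use three facts from \cite{bbl}.
\begin{enumerate}
\item[(S1)] Differentiating a stable polynomial, or setting a variable to a real value, gives a polynomial that is stable or zero. Hence so does extracting the coefficient of a power of a variable.
\item[(S2)] If a law on $\{0,1\}^t$ has a stable generating polynomial, distinct coordinates have nonpositive covariance.
\item[(S3)] A nonnegative integer variable with a stable generating polynomial is distributed as a sum of independent Bernoulli variables.
\end{enumerate}

\begin{theorem}\label{thm:fisher}
Let $T\ge(m+1)d$. For every deterministic policy and all $\|v\|\le1/4$,
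\[
\cI(v)\le CTL\,(\kappa_B+\tau/d).
\]
\end{theorem}

\begin{proof}
Order the cells by time and then by label, and reveal their counts one by one. Fix a cell $c=(t,j)$ and a history $h$ of earlier counts that has positive probability. The history determines the actions and labels of rounds $1,\dots,t$. Generate the rewards from independent uniform variables. By induction over cells, the policy produces $h$ exactly when the non-adaptive learner using these actions and labels does. We may therefore treat the rounds as independent when computing the probability of any event that implies $h$.

\emph{The posterior.}
For $s\le t$, let $U_s$ indicate that round $s$ has no report in any cell up to and including $c$. Define
\[
F_s=\sum_{c'\le c}P_{sc'},\qquad
g_s=\frac{\mu_sP_{sc}}{1-\mu_sF_s},\qquad
f_i(z)=\E\Big[\one\{h,\,Y_c=i\}\prod_{s\le t}z_s^{U_s}\Big].
\]
Note that $P_{sc}/4\le g_s\le3P_{sc}$. By independence, $\sum_if_i(z)y^i$ is the coefficient of $\prod_{c'<c}y_{c'}^{h_{c'}}$ in
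\[
\prod_{s\le t}\Big((1-\mu_sF_s)(z_s+g_sy)+\mu_s\sum_{c'<c}P_{sc'}y_{c'}\Big).
\]
A product of nonzero linear forms with nonnegative coefficients is stable. By (S1), every nonzero $f_i$ is stable, and so is the generating polynomial of $Y_c$ given $h$. The display also shows that $\sum_if_i(z)y^i=f_0(z+yg)$, and hence
\begin{equation}\label{eq:recursion}
(i+1)f_{i+1}=\sum_sg_s\,\partial_{z_s}f_i.
\end{equation}

\emph{The effect of one more report.}
Let $\pi_i=\PP(Y_c=i\mid h)$. When $\pi_i>0$, let $\E_i$ be the expectation given $h$ and $Y_c=i$, and put $u^i=\E_iU$ and $\Lambda_i=\ip{g,u^i}$. Evaluating \eqref{eq:recursion} at $z=(1,\dots,1)$ gives
\begin{equation}\label{eq:palm}
(i+1)\pi_{i+1}=\Lambda_i\pi_i.
\end{equation}
Suppose $\Lambda_i>0$. Differentiating \eqref{eq:recursion} in $z_r$ before evaluating gives $\Lambda_iu_r^{i+1}=\sum_{s\ne r}g_s\E_i[U_rU_s]$. Thus
\[
\Lambda_i(u^i-u^{i+1})=Wg,\qquad W_{rs}=u^i_ru^i_s-\one\{r\ne s\}\,\E_i[U_rU_s].
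\]
The matrix $W$ is symmetric, and its entries are nonnegative by (S2). The counts determine $\sum_sU_s$, so row $r$ sums to $u^i_r\le1$. Therefore $\|Wg\|_1=\Lambda_i$. By Cauchy--Schwarz, $\|Wg\|^2\le\sum_{r,s}W_{rs}g_s^2=\sum_sg_s^2u_s^i$. With $P_c^*=\max_sP_{sc}$, we obtain $\|u^i-u^{i+1}\|_1=1$ and
\begin{equation}\label{eq:jump}
\Lambda_i\|u^i-u^{i+1}\|^2
\le\frac{\sum_sg_s^2u_s^i}{\sum_sg_su_s^i}
\le36\min\Big\{P_c^*,\ \frac{Q_c}{\sum_sP_{sc}u^i_s}\Big\}
\le\frac{72\,Q_c}{P_c^*+\sum_sP_{sc}u_s^i}.
\end{equation}
The last step uses $Q_c\ge(P_c^*)^2$.

\emph{The information in one cell.}
The probability of $\{h,Y_c=i\}$ is a sum over assignments of reports to rounds. In each term, a round reported in cell $c'$ contributes the factor $\mu_sP_{sc'}$, and an unreported round contributes $1-\mu_sF_s$. The gradient in $v$ of the logarithm of this probability is therefore
\[
\Phi(i)=\sum_{s\le t}\varepsilon_sx_s\Big(\frac1{\mu_s}-\frac{u_s^i}{\mu_s(1-\mu_sF_s)}\Big),
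\qquad\text{where }\ \mu_s(1-\mu_sF_s)\ge\frac3{16}.
\]
The score of $Y_c$ given $h$ is $\Phi(Y_c)$ minus its conditional mean. These scores are martingale differences, so $\cI(v)=\sum_c\E\tr\Cov(\Phi(Y_c)\mid h)$.

By (S3), given $h$ we may write $Y_c=\sum_lB_l$ with independent Bernoulli variables $B_l$. The Efron--Stein inequality and \eqref{eq:palm} give
\begin{align*}
\tr\Cov(\Phi(Y_c)\mid h)
&\le\sum_l\E\big[B_l\,\|\Phi(Y_c)-\Phi(Y_c-1)\|^2\mid h\big]\\
&=\sum_{i:\,\pi_{i+1}>0}\pi_i\Lambda_i\,\|\Phi(i+1)-\Phi(i)\|^2.
\end{align*}
Apply Lemma~\ref{lem:vectors}, then \eqref{eq:jump} and $\Lambda_i\le3\lambda_c$. The right-hand side is at most
\[
C\sum_i\pi_i\,\frac{Q_c}{P_c^*+\sum_sP_{sc}u^i_s}+\frac{CL\lambda_c}{d}.
\]
Now use Jensen's inequality for $u^i=\E_iU$, together with $U_s\ge1-X_s$ and $\sum_c\lambda_c\le T\tau$. This yields
\begin{equation}\label{eq:almost}
\cI(v)\le C\,\E\sum_c\frac{Q_c}{P_c^*+\sum_sP_{sc}(1-X_s)}+\frac{CLT\tau}d.
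\end{equation}

\emph{Adaptive labels.}
It remains to show that the learner cannot make the denominators small. Fix a cell $c$ and a lag $k$ with $p_k>0$, and let $\alpha_s=\min\{1,P_{sc}/p_k\}$. This weight is determined before $X_s$ is drawn, and $X_s=0$ has conditional probability at least $1/4$. Since $1-e^{-\alpha}\ge\alpha/2$ on $[0,1]$,
\[
\E\exp\Big(\sum_s\alpha_s/8-\sum_s\alpha_s(1-X_s)\Big)\le1.
\]
For a fixed $t$ there are at most $B(m+1)\le T^2$ pairs $(j,k)$. With probability at least $1-1/T$, the exponent is at most $3L$ for all of them. Choosing $k$ with $p_k=P_c^*$ then gives
\[
\lambda_c\le24L\Big(P_c^*+\sum_sP_{sc}(1-X_s)\Big)
\]
for every cell at time $t$. On the remaining event, the terms of \eqref{eq:almost} at time $t$ sum to at most $\sum_j\lambda_{t,j}\le\tau$. So the expectation in \eqref{eq:almost} is at most $24L\,\E\sum_cQ_c/\lambda_c+\tau$.

Finally, extend the realised labels periodically with period $T$. This changes no cell with $t>m$, so $\sum_cQ_c/\lambda_c\le T\kappa_B+m\tau$ on every path. The theorem follows from $m+1\le T/d$.
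\end{proof}

\section{Algorithm}
\label{sec:algorithm}

\paragraph{Blocks}
Both of our algorithms cut time into blocks of $n>m$ rounds and run four copies of a learner in rotation, a device due to Weinberger and Ordentlich \cite{weinberger}. The copy that plays block $b$ is updated after block $b+1$ and plays next in block $b+4$. Updates are made only for \emph{interior} blocks, meaning that $b\ge2$ and block $b+1$ is complete. The other blocks cost at most $3n$ in total.

Let $\cF_b$ be generated by the learner's random draws and the pairs $(X_s,D_s)$ of the first $b$ blocks. The state used in block $b$ is $\cF_{b-3}$-measurable. This has two consequences, conditionally on $\cF_{b-2}$. First, the actions of blocks $b-1$, $b$ and $b+1$ are independent across the three blocks and independent of the labels. Second, given these actions and labels, the pairs $(X_s,D_s)$ of the three blocks are independent and have their nominal laws.

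\paragraph{Using the labels}
Algorithm~\ref{alg:igw} regresses the count in each cell on the features of the rounds that could have produced it, using an online Newton step \cite{hazan}. It draws actions by inverse gap weighting \cite{abelong,squarecb}. The labels follow a periodic pattern whose phase is occasionally redrawn, so that every round has the same chance of being well attributed.

\begin{algorithm}[ht]
\caption{\IGW}\label{alg:igw}
\begin{algorithmic}
\STATE \textbf{Input:} $(p_k)$, a bound $K$ on $|\cA_t|$, and a periodic labelling $J^*$ with $\kappa=\kappa(J^*)$.
\STATE Set $n=m+1$, $\gamma=\sqrt{KT\kappa/(dL)}$ and the phase $o=0$. Each copy starts from $\hat\theta=0$, $V=I$.
\FOR{each block $b$, using the copy whose turn it is}
\STATE With probability $1/2$, redraw the shared phase $o$ uniformly over a period of $J^*$.
\FOR{each round $t$ of the block}
\STATE Let $\hat a=\argmax_{a\in\cA_t}\ip{a,\hat\theta}$ and $\Delta(a)=\ip{\hat a-a,\hat\theta}$.
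\STATE Play each $a\ne\hat a$ with probability $q(a)=1/(2K+\gamma\Delta(a))$, and $\hat a$ otherwise.
\STATE Attach the label $J_t=J^*_{t+o}$.
\ENDFOR
\STATE \emph{Update, with sums over the cells of blocks $b$ and $b+1$:}
\STATE Let $\psi_c=\sum_sP_{sc}A_s$, $M=\sum_c\psi_c\psi_c^\top/\lambda_c$ and $V'=V+M$.
\STATE Let $\hat\theta'$ be the $\|\cdot\|_{V'}$-projection of $\hat\theta+V'^{-1}\sum_c\psi_c(Y_c-\ip{\psi_c,\hat\theta})/\lambda_c$ onto the unit ball.
\STATE Replace $(\hat\theta,V)$ by $(\hat\theta',V')$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computation}
Given $J^*$, the time per round is polynomial in $d$, $m$ and $K$. In the examples of Section~\ref{sec:examples}, cycling through the labels is optimal up to a constant factor.

\section{Regret Analysis}
\label{sec:analysis}

\begin{theorem}\label{thm:igw}
If $|\cA_t|\le K$ for all $t$, then \IGW{} satisfies
\[
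R_T\le C\sqrt{\frac{KdTL}{\kappa}}+\frac{C(m+1)dL\tau}{\kappa}.
\]
\end{theorem}

\begin{proof}
Fix an interior block $b$, condition on $\cF_{b-2}$, and let $u=\hat\theta-\theta$. For rounds $s$ of the block, put $\nu_s=\Var\ip{A_s,u}$ and $\nu=\sum_s\nu_s$.

\emph{Regret in terms of $\nu$.}
Let $a^*$ be optimal in round $s$. Put $e(a)=\ip{a-\hat a,u}$ and $E=\sum_aq(a)e(a)^2$. Since $q(\hat a)\ge1/2$ and $e(\hat a)=0$, we have $E\le2\nu_s$. The expected regret of the round equals
\[
\sum_aq(a)\Delta(a)+\sum_aq(a)e(a)-e(a^*)-\Delta(a^*).
\]
The first sum is at most $K/\gamma$ and the second is at most $1/\gamma+\gamma E/4$. If $a^*\ne\hat a$, then $|e(a^*)|\le1/(\gamma q(a^*))+\gamma E/4=2K/\gamma+\Delta(a^*)+\gamma E/4$. So the round costs at most $4K/\gamma+\gamma\nu_s$. The block also costs at most $n$, and hence at most
\begin{equation}\label{eq:blockregret}
4Kn/\gamma+(\gamma+n\tau)\min\{\nu,1/\tau\}.
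\end{equation}

\emph{The counts detect $\nu$.}
Condition also on the labels of the three blocks and on the actions of blocks $b\pm1$. Let $\chi_s=(P_{sc}/\sqrt{\lambda_c})_c$, indexed by the cells in the update. Then $\|u\|_M=\|\sum_s\ip{A_s,u}\chi_s\|$, and $\|\chi_s\|^2=k_s\le1$ for $s$ in block $b$. Take independent copies $A_s'$ of the actions in block $b$ and let
\[
H=\Big\|\sum_{s\text{ in block }b}\ip{A_s-A_s',u}\chi_s\Big\|^2,\qquad \eta=\E H=2\sum_sk_s\nu_s.
\]
The summands are independent, centred and of norm at most $4$, so $\E H^2\le3\eta^2+16\eta$. The triangle inequality and Cauchy--Schwarz give
\[
4\,\E\min\{1,\|u\|_M^2\}\ge\E\min\{1,H\}\ge\E\frac H{1+H}\ge\frac{\eta^2}{\eta+\E H^2}\ge\frac{\min\{1,\eta\}}{20}.
\]
Because $k_s\le\tau$, we have $\min\{1,\eta\}\ge\sum_sk_s\nu_s/\max\{1,\tau\nu\}$. With probability $1/8$, the phase is redrawn in block $b-1$ and kept in blocks $b$ and $b+1$. Given this event, each $k_s$ has mean $\kappa$. Averaging over the labels therefore gives
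\begin{equation}\label{eq:detect}
\E\big[\min\{1,\|u\|_M^2\}\mid\cF_{b-2}\big]\ge\frac{\kappa}{640}\min\{\nu,1/\tau\}.
\end{equation}

\emph{The estimation errors are summable.}
Now condition on all actions and labels of the three blocks, and let $N=\sum_c\psi_c(Y_c-\ip{\psi_c,\theta})/\lambda_c$. This is a centred sum of independent contributions, one for each round. Before centring, round $s$ contributes $\psi_c/\lambda_c$ with probability at most $P_{sc}$, and zero if it lands in none of the cells. Hence $\E NN^\top\preceq M$.

Before projection, the new error is $V'^{-1}(Vu+N)$. Writing $u'=\hat\theta'-\theta$, we get
\[
\E\|u'\|_{V'}^2\le\|u\|_V^2-u^\top(V-VV'^{-1}V)u+\tr(V'^{-1}M).
\]
The trace is at most $\log(\det V'/\det V)$. The matrix $V-VV'^{-1}V$ is positive semidefinite, and it dominates $M/2$ when $M\preceq V$. When $M\not\preceq V$, the determinant at least doubles. In both cases,
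\[
\min\{1,\|u\|_M^2\}\le2\big(\|u\|_V^2-\E\|u'\|_{V'}^2\big)+4\log(\det V'/\det V).
\]
Since $\|\psi_c\|\le\lambda_c$, each copy has $\tr(V-I)\le T$ and so $\log\det V\le dL$. Telescoping shows that $\E\sum_b\min\{1,\|u\|_M^2\}\le2+4dL$ for each copy.

Together with \eqref{eq:blockregret} and \eqref{eq:detect}, this gives $R_T\le4KT/\gamma+C(\gamma+n\tau)dL/\kappa+3n$. Substituting $\gamma$ and using $\kappa\le\tau$ finishes the proof.
\end{proof}

\paragraph{Lower bound}
Theorem~\ref{thm:fisher} shows that no way of choosing labels or decoding reports does substantially better while $\kappa_B\ge\tau/d$.

\begin{theorem}\label{thm:lower}
Let $T\ge(m+1)d$. For every $\cD$, every $B\le m+1$ and every policy, there is an instance of the form \eqref{eq:instance} on which
\[
R_T\ge\frac1C\min\left\{\frac T{\sqrt d},\ \sqrt{\frac{dT}{(\kappa_B+\tau/d)L}}\right\}.
\]
The policy may depend on $\cD$ and on the whole sequence of action sets.
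\end{theorem}

\begin{proof}
Draw $v$ uniformly from the sphere of radius $r\le1/4$ in $\R^{d-1}$. It suffices to bound the average regret of a deterministic policy. Let $I$ denote the bound of Theorem~\ref{thm:fisher}, and put $S=\sum_t\varepsilon_tx_t$ and $f(v)=\E_vS$. The regret under $v$ is $\sum_t|\ip{x_t,v}|-\ip{v,f(v)}$.

The second and fourth moments of a coordinate on the sphere give $\E|\ip{x_t,v}|\ge r/\sqrt{3d}$. By Cauchy--Schwarz and Lemma~\ref{lem:vectors}, everywhere in the ball,
\[
\operatorname{div}f(v)=\E_v\ip{S,\nabla_v\log\PP_v(Y)}\le CT\sqrt{I/d}.
\]
By the divergence theorem, the mean of $\ip{v,f(v)}$ over the sphere equals $r^2/(d-1)$ times the mean of $\operatorname{div}f$ over the ball. The average regret is thus at least
\[
\frac{Tr}{\sqrt d}\Big(\frac1{\sqrt3}-\frac{C_0r\sqrt I}{d}\Big)
\]
for a universal constant $C_0$. Take $r=\min\{1/4,\ d/(4C_0\sqrt I)\}$.
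\end{proof}

\section{Learning without Labels}
\label{sec:anonymous}

When $\kappa_B<\tau/d$, it is better to act greedily with respect to a single parameter for a long block and to read only the total count. For $\vartheta\in\R^d$, let
\[
\phi(\vartheta)=\sum_{t\text{ in the block}}\argmax_{a\in\cA_t}\ip{a,\vartheta},
\]
with a fixed rule for ties.

There are two obstacles. First, $\vartheta$ must be chosen before the action sets of the block are seen, so the optimistic parameter cannot be computed. We replace optimism by multiplicative weights that favour parameters under which past play would have had large regret. This is in the spirit of feel-good Thompson sampling \cite{zhang}.

Second, reports from neighbouring blocks contaminate the count by an amount that depends on $\cD$. We remove this bias by tossing a fair coin between two candidates, as in semiparametric bandits \cite{krishnamurthy}. Each candidate is tested on its own residuals, which keeps the noise far below the total reward of a block.

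Algorithm~\ref{alg:hedge} needs only an upper bound $\bar\tau\in[\tau,1]$ on the reporting probability. It uses
\[
n=\big\lceil((m+1)^2+L)/\bar\tau\big\rceil,\qquad\sigma=8\sqrt{\bar\tau nL},\qquad\beta=70\sigma\sqrt{dL},
\]
and a $T^{-2}$-net $\Theta$ of the unit ball with $\log|\Theta|\le3dL$.

\begin{algorithm}[ht]
\caption{\BH}\label{alg:hedge}
\begin{algorithmic}
\STATE \textbf{Input:} $m$ and $\bar\tau$. Each copy starts from $V=I$, and $w(\vartheta)=1$, $S(\vartheta)=0$ for $\vartheta\in\Theta$.
\FOR{each block, using the copy whose turn it is}
\STATE Let $\rho\propto w$. If all weights are zero, keep the copy's previous $\rho$.
\STATE Draw $\vartheta^+,\vartheta^-\sim\rho$ and a uniform sign $\xi$, independently.
\STATE Play greedily with respect to $\vartheta^\xi$ throughout the block.
\STATE \emph{Update:}
\STATE Let $Z$ count the reports from the start of the block until $m$ rounds after its end.
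\STATE Let $z=(\phi(\vartheta^+)-\phi(\vartheta^-))/2$ and $\omega=\min\{1,\sigma/(\beta\|z\|_{V^{-1}})\}$. Add $\omega^2zz^\top$ to $V$.
\FOR{each $\vartheta\in\Theta$}
\STATE Let $r(\vartheta)=\ip{\phi(\vartheta^\xi),\vartheta}-Z$, and add $\omega^2\xi\,r(\vartheta)z$ to $S(\vartheta)$.
\STATE Let $G(\vartheta)=\ip{\phi(\vartheta)-\int\phi\,d\rho,\ \vartheta}$, and multiply $w(\vartheta)$ by $1+G(\vartheta)/(2n)$.
\STATE If $|r(\vartheta)|>2\sigma$ or $\|S(\vartheta)\|_{V^{-1}}>\beta/2$, set $w(\vartheta)=0$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hedge}
For arbitrary finite action sets and $B=1$, \BH{} satisfies
\[
R_T\le\frac{Cd\sqrt{\bar\tau TL^3}}{\tau}+\frac{C(m+1)^2d^2L^3}{\bar\tau\tau}.
\]
\end{theorem}

\begin{proof}
Assume $n\le T$, since otherwise the bound is trivial. We analyse one copy, and all sums run over its interior blocks. Let $\theta^\circ\in\Theta$ be within $T^{-2}$ of $\tau\theta$. As $\|z\|\le n$, we always have $\tr(V-I)\le T^2$ and $\log\det V\le2dL$.

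\emph{The noise.}
Let $e=Z-\ip{\phi(\vartheta^\xi),\tau\theta}$, and condition on $\cF_{b-2}$ and $\vartheta^\pm$. The count $Z$ includes every reported conversion of block $b$. Given $\xi$, these contribute to $e$ a sum of independent centred Bernoulli variables with total variance at most $\bar\tau n$. The rest of $e$ counts at most $2m$ reports from the neighbouring blocks and is independent of $\xi$. Thus $\xi e$ is centred, and Bernstein's inequality gives $\PP(|e|>\sigma)\le2T^{-4}$. Since $|e|\le T$, the mean of $\xi e\one\{|e|\le\sigma\}$ is at most $2T^{-3}$ in absolute value.

\emph{The surviving candidates.}
Let $\bar\phi=(\phi(\vartheta^+)+\phi(\vartheta^-))/2$, so that $\phi(\vartheta^\xi)=\bar\phi+\xi z$. For $u=\vartheta-\tau\theta$,
\begin{equation}\label{eq:S}
S(\vartheta)=Vu-u+\sum\omega z\cdot\xi\omega\ip{\bar\phi,u}-\sum\omega z\cdot\xi\omega e.
\end{equation}
The vectors $\omega z$ are predictable. We use the self-normalised bound of \cite[Theorem~1]{abbasi}: if the variables $\zeta$ are conditionally centred and $R$-subgaussian, then with probability at least $1-\delta$, at all times,
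\[
\Big\|\sum\omega z\,\zeta\Big\|_{V^{-1}}\le R\sqrt{\log\det V+2\log(1/\delta)}.
\]
For $\delta=1/(T(|\Theta|+1))$ the right-hand side is at most $R\sqrt{10dL}$. Apply it with $R=\sigma$ to the centred version of $\xi\omega e\one\{|e|\le\sigma\}$. The centring changes the norm by at most $1$. Apply it also, for each $\vartheta\in\Theta$, with $R=4\sigma$ to $\xi\omega\ip{\bar\phi,u}$ clipped to $[-4\sigma,4\sigma]$. Let $\mathcal E$ be the event that all these bounds hold and that $|e|\le\sigma$ in every block. Then $\PP(\mathcal E)\ge1-2/T$.

We claim that on $\mathcal E$ every candidate of positive weight has $\|u\|_V\le\beta$, and that $\theta^\circ$ is never removed. This holds initially. Suppose $\vartheta$ has satisfied the bound before each update so far, and has passed each test $|r(\vartheta)|\le2\sigma$, including the current one. In each of these blocks,
\[
\omega|\ip{\bar\phi,u}|\le|r(\vartheta)|+|e|+\omega|\ip{z,u}|\le4\sigma,
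\]
so the clipping has had no effect. By \eqref{eq:S},
\[
\|S(\vartheta)-Vu\|_{V^{-1}}\le3+5\sigma\sqrt{10dL}\le\beta/4.
\]
If $\vartheta$ also passes the second test, then $\|u\|_V\le3\beta/4$. For $\theta^\circ$ we have $|r(\theta^\circ)|\le\sigma+1$ and $\|u\|_V\le1$, so it passes both tests. The claim follows by induction.

\emph{The regret.}
On the unit ball, $G$ takes values in $[0,2n]$ and is $2n$-Lipschitz. Moreover, $G(\tau\theta)$ is $\tau$ times the conditional expected regret of the block. Compare the final weight of $\theta^\circ$ with the total weight, using $x/2\le\log(1+x)\le x$ on $[0,1]$. On $\mathcal E$ this gives
\[
\sum G(\theta^\circ)\le4n\log|\Theta|+2\sum\int G\,d\rho.
\]
By symmetry and the claim, on $\mathcal E$ we also have
\[
\int G\,d\rho=\E\big[\ip{z,\vartheta^+-\vartheta^-}\mid\cF_{b-2}\big]
\le2\,\E\big[\min\{n,\beta\|z\|_{V^{-1}}\}\mid\cF_{b-2}\big],
\]
where $V$ is taken before the update. Since $\|\omega z\|_{V^{-1}}\le\sigma/\beta\le1$, every path satisfies $\sum\|\omega z\|_{V^{-1}}^2\le2\log\det V\le4dL$. So at most $4dL\beta^2/\sigma^2\le Cd^2L^2$ blocks have $\omega<1$. By Cauchy--Schwarz, the sum of $\beta\|z\|_{V^{-1}}$ over the other blocks is at most $2\beta\sqrt{dLT/n}\le Cd\sqrt{\bar\tau TL^3}$.

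Replacing $\theta^\circ$ by $\tau\theta$ and accounting for the complement of $\mathcal E$ adds at most $C$ to $\E\sum G$. Summing over the four copies gives $\tau R_T\le Cd\sqrt{\bar\tau TL^3}+Cnd^2L^2$, as required.
\end{proof}

\begin{remark}
With $\bar\tau=1$ the algorithm uses nothing about $\cD$, and its leading term is the $\tilde O(d\sqrt T/\tau)$ of \cite{vernade20}. For action sets fixed in advance, that term therefore needs no attribution.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $T\ge d^3/\tau$, we have $T/\sqrt d\ge r_T$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, if $\kappa_B\ge\tau/d$, run \IGW{} with $\kappa(J^*)\ge\kappa_B/2$. Otherwise run \BH{} with $\bar\tau=\tau$. Because $\tau/\kappa_B\le m+1$, both additive terms are at most $CL^3\sqrt T\le CL^3r_T$.
\end{proof}

\section{Related Work}

Delayed conversions were introduced to bandits in \cite{vernade17} and to linear bandits in \cite{vernade20}, which also proves a lower bound of order $\sqrt{KT/\tau}$ for $K$ arms. Later work on delayed linear bandits sharpens the additive cost of waiting and keeps full attribution \cite{howson,schlisselberg}. For two actions per round without delay, the minimax regret is $\tilde\Theta(\sqrt{dT})$ \cite{chu}, even when the action sets are chosen adaptively \cite{jin}. We know of no earlier bound showing that missing attribution raises the power of $d$.

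Pike-Burke et al.~\cite{pikeburke} study anonymous feedback with a fixed set of arms and obtain an additive penalty. Cesa-Bianchi et al.~\cite{cesabianchi} find a multiplicative penalty, but their losses and the way these are spread over time are adversarial. In Theorem~\ref{thm:lower} both rewards and delays are stochastic.

The closest work on attribution itself concerns estimation. Applebaum et al.~\cite{applebaum} train a predictor when each conversion comes with a set of candidate clicks. Their guarantees improve as the prior over candidates concentrates, which is the role of $\kappa_1$ here. The cost of keeping only a tag from a small alphabet in policy evaluation is studied in \cite{alphabet}.

Bounding the trace of the Fisher information is a standard approach to estimation under communication constraints \cite{barnes}. There each message comes from known samples. Here the source of a message is hidden and the messages are dependent, which is why we need the negative dependence theory of \cite{bbl}.

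\section{Examples}
\label{sec:examples}

We evaluate Theorem~\ref{thm:main} with two actions per round. At a given time, different labels correspond to disjoint sets of lags, and $Q_c/\lambda_c\le\max_sP_{sc}$. Therefore
\begin{equation}\label{eq:top}
\kappa_B\le\text{the sum of the $B$ largest }p_k\le\sqrt{B\tau\kappa_1}.
\end{equation}

\paragraph{Geometric delays}
Let $p_k=(1-q)q^k$ for $k\le m$, the family simulated in \cite{vernade20}. Cycling through the labels groups the lags by residue modulo $B$. If residue $j$ contains $N$ lags, it contributes $p_j(1+q^{BN})/(1+q^B)\ge p_j/2$. With \eqref{eq:top}, this gives $(1-q^B)/2\le\kappa_B\le1-q^B$. Let $\mu$ be the mean delay and $m\ge2\mu$, so that $\tau\ge1/2$. Then
\[
R_T^*=\tilde\Theta\Big(\sqrt{dT\min\{d,\ 1+\mu/B\}}\Big).
\]
Up to logarithms, labels are useless until there are about $\mu/d$ of them, and about $\mu$ are needed to reach $\sqrt{dT}$. The number required grows with the traffic during one delay, although each decision is binary.

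\paragraph{Anonymous reports}
Let $B=1$, and let $N=\tau^2/\sum_kp_k^2$ be the inverse collision probability of a reported delay. Then $R_T^*=\tilde\Theta(\sqrt{dT\min\{d,N\}/\tau})$. The leading term depends on how spread out the delay is and not on its length.

\paragraph{The value of one bit}
Let $p_0=d^{-1/2}$, and spread the remaining mass evenly over the lags $1,3,\dots,2d-1=m$. Then $\kappa_1\le2/d$, whereas alternating two labels isolates the lag zero and gives $\kappa_2\ge d^{-1/2}$. One bit lowers the regret from $\tilde\Theta(d\sqrt T)$ to $\tilde\Theta(d^{3/4}\sqrt T)$. No delay distribution gains more from one bit, because \eqref{eq:top} implies $\kappa_2\le\sqrt d\,(\kappa_1+\tau/d)$.

\section{Discussion}

For small action sets, the $d\sqrt T$ rate for delayed conversions can be improved polynomially exactly when the fraction $\kappa_B/\tau$ of correctly credited reports is polynomially larger than $1/d$. Our upper bounds leave several questions open.

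\paragraph{Unknown delays}
The lower bound holds whether or not $\cD$ is known, and \BH{} needs only a bound on $\tau$. In contrast, \IGW{} uses every $p_k$. We do not know whether $\sqrt{dT/\kappa_B}$ is always attainable without them.

\paragraph{Larger action sets}
When $\kappa_B\le\tau/d$, Theorems~\ref{thm:lower} and \ref{thm:hedge} match for every $K$. Otherwise a factor of at most $\sqrt K$ remains. Our upper bounds also use the fact that the action sets do not react to the learner.

\paragraph{Computation and short horizons}
\BH{} maintains exponentially many candidates, so an efficient version would be valuable. We have not optimised the additive terms, and the condition on $T$ in Theorem~\ref{thm:main} can probably be weakened.

\end{document}
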